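# The Limits of Unit-Price Signals: Lower Bounds for Splittable Congestion Games with High-Degree Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When self-interested suppliers share congestible roads, an administrator can post unit prices under which the collective optimum is an equilibrium. Xie, Wang, Tang and Song (2026) use shadow prices for this purpose and exclude other equilibria by a monotonicity assumption. This paper asks what any unit prices can guarantee without that assumption. We consider suppliers who split fixed demands over prescribed lists of routes. Congestion costs are polynomials of degree at most $p$ with nonnegative coefficients. The administrator knows the whole instance and may set a separate price, of any sign and size, for each supplier and route. We construct instances in which every price vector leaves a pure equilibrium costing at least $((1/2-o(1))\sqrt p)^p$ times the optimum as $p\to\infty$. Up to a factor $e^{o(p)}$, this equals the worst case with no prices at all. With two routes per supplier, the best guarantee is $(2+o(1))^p$, which is attained by forcing each supplier onto one route. Finally, a six-supplier example shows that some loss is unavoidable already at degree four.

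**Keywords:** Incentive mechanism, Shadow pricing, Atomic splittable congestion game, Price of anarchy

## 1 Introduction

Freight networks, charging infrastructure and shared computing platforms serve operators who divide sizeable workloads among several options. The cost of an option rises with its total use, so each operator's decision affects the others, and self-interested decisions need not minimize the total cost (Cominetti et al., 2009). A common remedy is to compute the collective optimum and announce unit prices that support it. Such prices are easy to communicate, and each participant's payment depends only on its own decision.

Xie et al. (2026) develop this approach for problems with coupled objectives and coupled constraints. Their shadow pricing mechanism gives each participant a price vector computed from the primal-dual optimum, and their leading application is transportation with congestion. Their Proposition 4 states that the optimum is the only equilibrium under these prices, provided that the map of individual marginal costs is strictly monotone (their Assumption 6). Convexity of the total cost does not imply this condition. For arbitrarily many suppliers, the classical monotonicity argument covers polynomials of degree at most three (Altman et al., 2002), whereas the customary road-traffic cost has degree four. It is natural to ask whether better prices would make the assumption unnecessary, perhaps at a small loss of efficiency.

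There is reason to expect so. An administrator who prices each supplier's routes separately can effectively close any route to any supplier, and can thus destroy a known bad equilibrium. If demands could not be split, this alone would enforce the optimum. An example with two equilibria therefore does not settle the question. One needs a single instance in which every choice of prices fails.

This paper constructs such instances, for fixed demands, prescribed route lists and polynomial costs with nonnegative coefficients. Prices are judged by their worst pure equilibrium. The contributions are as follows.

- The best guarantee available from unit prices is $((1/2+o(1))\sqrt p)^p$ as the degree $p$ tends to infinity (Theorem 1). Full information and personalized prices thus improve the unpriced worst case by at most a factor $e^{o(p)}$.
- With at most two routes per supplier, the best guarantee is $(2+o(1))^p$ (Theorem 2).
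- Both lower bounds extend to smooth payments that react to everyone's decisions, as long as individual problems remain convex and marginal payments vary within a stated, exponentially wide range (Corollary 1).
- For every $p\ge4$, there is a six-supplier instance whose optimum no unit prices can enforce, even in the limit (Proposition 2).

Compared with the lower bound of Roughgarden and Schoppmann (2015), which concerns the unpriced game, ours holds for all prices chosen after the instance is known. Compared with examples of multiple equilibria (Bhaskar et al., 2015), it shows that the inefficiency survives arbitrary changes to the linear part of every supplier's cost. To our knowledge, no lower bound of this kind was previously known for splittable flows.

Section 2 reviews related work, and Section 3 formulates the problem. Section 4 presents the construction, from which Section 5 derives the main theorems. Section 6 gives the small example, and Section 7 concludes. All proofs are in the Supplementary Material.

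## 2 Literature review

Games in which finitely many players divide their demands over sets of resources are called atomic splittable congestion games. Altman et al. (2002) proved uniqueness of equilibrium for low-degree polynomial costs. Bhaskar et al. (2015) showed that uniqueness fails in general and characterized the network topologies that guarantee it. Harks and Timmermans (2018) treated polymatroid strategy spaces, and Harks (2026) further studied monotonicity and uniqueness. Cominetti et al. (2009) and Harks (2011) bounded the inefficiency of unpriced equilibria, and Roughgarden and Schoppmann (2015) determined its exact worst case. We borrow two ideas from this line of work. One is the extremal edge, shared by one large player and many small ones. The other is the tree of players with geometrically decreasing demands used by Roughgarden and Schoppmann. In this paper, we close the tree into a feedback loop and superimpose many such loops, so that the administrator cannot cheaply disable them all.

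For splittable flows, Swamy (2012) and Yang and Zhang (2008) showed that tolls can make an optimal flow an equilibrium. Bhaskar et al. (2014) found such tolls from equilibrium observations under the assumption of uniqueness, and Xie et al. (2026) obtain uniqueness from monotonicity. For unsplittable flows, Fotakis and Spirakis (2008) made the optimum the unique equilibrium of symmetric games on series-parallel networks. Caragiannis et al. (2010) and Paccagnan et al. (2021) studied the power and limits of resource taxes in the unsplittable setting. In a one-dimensional externality model, Babaioff et al. (2021) showed that a fixed Pigouvian tax can admit a bad equilibrium alongside the optimal one. In this paper, we take the same worst-equilibrium view, but for splittable flows with strictly convex total cost and arbitrary personalized prices.

## 3 Problem formulation

### 3.1 The transportation problem

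There are $N$ suppliers and a finite set $\mathcal E$ of edges. Supplier $i$ has a demand $d_i>0$ and a finite list of routes, each identified with its set of edges. It sends $x_{is}$ along route $s$, so the feasible set is

$$\mathcal X=\Big\{x\ge0:\ \sum\nolimits_s x_{is}=d_i\ \text{ for all } i\Big\}.$$

Let $q_{ie}=\sum_{s\ni e}x_{is}$ be the flow of supplier $i$ on edge $e$, and let $q_e=\sum_iq_{ie}$. The unit cost $c_e$ of an edge is a polynomial with nonnegative coefficients and degree at most $p$. The individual and total costs are

$$f_i(x)=\sum\nolimits_e q_{ie}\,c_e(q_e),\qquad f(x)=\sum\nolimits_i f_i(x)=\sum\nolimits_e q_e\,c_e(q_e).$$

On nonnegative flows, $f$ is convex and $f_i$ is convex in $x_i$. We write $x^*$ for a minimizer of $f$ on $\mathcal X$, and assume that $f^*=f(x^*)>0$.

**Remark 1.** *Any family of edge sets can be realized as a route list in a directed network: draw the edges as disjoint arcs in a fixed order, add zero-cost connecting arcs, and list only the intended paths. The model is therefore the special case of Example 1 of Xie et al. (2026) with one commodity, one demander per supplier and nonbinding capacities.*

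*In all our examples $f$ is strictly convex, so their Assumptions 2, 4 and 5 hold when read on nonnegative flows. Indeed, the constraints are linear, $f_i$ vanishes at $x_i=0$, and the active constraints are linearly independent because every supplier uses some route. Among the hypotheses of their Proposition 4, only Assumption 6 is given up.*

### 3.2 Price signals vs worst equilibria

The administrator announces real numbers $\pi_{is}$, and supplier $i$ minimizes its net cost $f_i(x)-\sum_s\pi_{is}x_{is}$. Its marginal cost on route $s$ is

$$F_{is}(x)=\sum\nolimits_{e\in s}\big[c_e(q_e)+q_{ie}\,c_e'(q_e)\big].$$

By convexity, $x\in\mathcal X$ is a pure Nash equilibrium if and only if

$$\sum\nolimits_{i,s}\big(F_{is}(x)-\pi_{is}\big)(x'_{is}-x_{is})\ge0\qquad\text{for all }x'\in\mathcal X. \tag{1}$$

Equivalently, each supplier uses only routes of least *net marginal cost* $F_{is}(x)-\pi_{is}$.

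The shadow prices of Xie et al. are $\pi^*_{is}=\lambda_i^*-\sum_{j\ne i}\partial f_j(x^*)/\partial x_{is}$, where $\lambda_i^*$ is the multiplier of the $i$th demand constraint. They always make $x^*$ an equilibrium. To account for the other equilibria, define for an instance $I$

$$\rho(I)=\inf_{\pi}\ \max\big\{f(x)/f^*:\ x\text{ is an equilibrium under }\pi\big\}.$$

Let $\rho(p)$ be the supremum of $\rho(I)$ over instances of degree at most $p$. Let $\rho_2(p)$ be the supremum over those with at most two routes per supplier. Requiring individual rationality would not change these quantities, since adding a constant to all prices of one supplier preserves the equilibria.

We use two known results.

- **Existence** (Hartman–Stampacchia; see Facchinei and Pang, 2003). If $\mathcal K\subset\mathbb R^n$ is nonempty, compact and convex, and $G:\mathcal K\to\mathbb R^n$ is continuous, then some $x\in\mathcal K$ satisfies $G(x)^{\rm T}(x'-x)\ge0$ for all $x'\in\mathcal K$.
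- **The unpriced game** (Roughgarden and Schoppmann, 2015). For $p\ge2$ and $\pi=0$, the supremum of $f(x)/f^*$ over all instances of degree at most $p$ and all their equilibria is $((1+\sqrt{p+1})/2)^{p+1}$.

The second result gives

$$\rho(p)\le\Big(\frac{1+\sqrt{p+1}}2\Big)^{p+1}=\Big(\big(\tfrac12+o(1)\big)\sqrt p\Big)^p. \tag{2}$$

## 4 Construction

The construction leaves the administrator two options. If the prices make too few routes attractive to some supplier, every equilibrium is expensive. If they leave everyone enough attractive routes, those routes support a self-sustaining overload.

### 4.1 Preliminaries for the construction

Fix constants $0<\beta<\alpha<1$ and $1/2\le\theta<1$, and put

$$T=1+\lceil 6\ln p/\ln(1/\theta)\rceil .$$

Take the complete $b$-ary tree of height $T$, where $b\ge2$. Its root is denoted by $0$, and every other node is a supplier, so $N\le2b^T$. Each supplier has $R$ routes, indexed by $[R]=\{1,\dots,R\}$.

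Let $1\le k<R$ and $1\le m\le R$ be integers, and let $\omega\ge0$. A *labeling* consists of a finite set $\Lambda$ of labels and an $m$-element set $S_{i,l}\subseteq[R]$ for each supplier $i$ and label $l$, with two properties.

- **(L1)** Whenever each supplier $i$ is given a set $L_i\subseteq[R]$ with $|L_i|>k$, some label $l$ satisfies $S_{i,l}\cap L_i\ne\emptyset$ for all $i$.
- **(L2)** For distinct labels $l,l'$, each non-leaf node has at most $\omega b$ children $j$ with $S_{j,l}\cap S_{j,l'}\neq\emptyset$.

The first property says that some label survives any moderate closure of routes. The second says that a group of siblings cannot concentrate on two labels at once.

**Lemma 1.** *Fix $\theta$ and $\omega\in(0,1)$, and let $b=p^2$, $k=\lceil p^{3/4}\rceil$, $R=k\lceil\sqrt p\,\rceil$ and $m=\lceil p^{3/5}\rceil$. For all large $p$, there is a labeling with $|\Lambda|=RN+2$.*

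One more parameter, $W>0$, will be the ratio of the total demand of a supplier's children to its own demand.

**Assumption 1.** *The parameters $b,R,k,m,\omega,W$ may depend on $p$. For all large $p$ a labeling is given, and*

1. *$1-\alpha+\omega+2/W\le\beta$;*
2. *$W^2(\alpha/p+1/b)\le\theta^2(1-\alpha)$;*
3. *$b\le p^2$ and $\ln|\Lambda|+k\ln R=o(p)$.*

We verify this assumption separately for each main theorem. Write $Z=\alpha W$. Condition 1 gives $\beta W\ge2$, and condition 2 gives $W^2\le b$. Together with condition 3 and the choice of $T$, these imply

$$Z>2,\qquad 2<W\le p,\qquad W/b\le\tfrac12,\qquad 2^{1-T}\le\theta^{T-1}\le p^{-6}. \tag{3}$$

### 4.2 Instance description

A supplier at depth $t$ has demand $(W/b)^t$, so the total demand at that depth is $W^t$. By (3), each leaf has demand at most $1/(2p)$. Partition the leaves into *blocks*, closing a block as soon as its demand reaches $1/(2p)$. There are at most $3pW^T$ blocks, each with demand at most $1/p$.

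For a flow $x$, define

$$y_{i,l}=\frac1{d_i}\sum_{s\in S_{i,l}}x_{is},\qquad \bar y_{v,l}=\frac1b\sum_{j\text{ child of }v}y_{j,l}.$$

Every edge has cost $c_e(q)=a_e(q/\kappa_e)^p$, and we call $z_e=q_e/\kappa_e$ its *utilization*. Its contribution to the marginal cost of a route of supplier $i$ through it is

$$a_e\big(z_e^p+p\,z_e^{p-1}q_{ie}/\kappa_e\big)\in\big[a_ez_e^p,\ (p+1)a_ez_e^p\big]. \tag{4}$$

Let $w_t=(\theta/W)^t$. There are three kinds of edges.

- **Guard edges.** For each supplier $i$ and each $k$-element set $J\subseteq[R]$, there is an edge used exactly by the routes of $i$ in $J$. It has $a_e=1$ and $\kappa_e=d_i/(\beta W)$. Its utilization is at most $\beta W$, with equality when all of $i$'s flow lies in $J$.

- **Relay edges.** For each supplier $v$ at depth $t<T$ and each label $l$, there is an edge used by the routes of $v$ *outside* $S_{v,l}$ and by the routes of each child $j$ *inside* $S_{j,l}$. It has $a_e=w_t$ and $\kappa_e=d_v$, so its utilization is
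$$z_{v,l}=1-y_{v,l}+W\bar y_{v,l}. \tag{5}$$

- **Return edges.** For each block and each label $l$, there is an edge used by the routes *outside* $S_{i,l}$ of each leaf $i$ in the block, and by the routes *inside* $S_{j,l}$ of each supplier $j$ at depth one. It has $a_e=2p\,w_{T-1}$ and $\kappa_e=1$, so
$$W\bar y_{0,l}\le z_e\le W\bar y_{0,l}+1/p. \tag{6}$$

The edges of one label form a feedback loop. Children that concentrate on label $l$ overload their parent's relay edge. The parent has a large share of that edge, hence a high marginal cost there, and escapes by moving to label $l$ itself. Condition 2 of Assumption 1 makes this pressure grow as it travels up the tree. At the top it is strong enough to keep the return edges overloaded, which in turn keeps the leaves on label $l$.

### 4.3 Equilibrium analysis

We first relate utilization to cost. Put

$$z_0=\max\{\beta Wk/R,\ 1+Wm/R\}.$$

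**Lemma 2.** *Under Assumption 1, fix $\eta\in(0,1)$ and let $\Gamma=(\eta\beta W/z_0)^p$. For all large $p$, the total cost is strictly convex on nonnegative flows, and*

1. *every flow with $\max_ez_e\ge\beta W$ costs at least $\Gamma f^*$;*
2. *$\Gamma f^*\le d_i(\beta W)^p$ for every supplier $i$.*

For a label $l$, consider the region in which its loop is overloaded:

$$\mathcal K_l=\big\{x\in\mathcal X:\ W\bar y_{0,l}\ge Z,\ \ z_{v,l}\ge Z\text{ for every non-leaf supplier }v\big\}. \tag{7}$$

There is one linear constraint in (7) for each non-leaf node, including the root. The region is compact and convex. It is nonempty because it contains every flow with $y_{i,l}=1$ for all $i$.

**Lemma 3.** *Under Assumption 1, if $x\in\mathcal K_l$, then every edge other than the relay and return edges of label $l$ has utilization at most $\beta W$.*

The edges of label $l$ contribute the same amount $P_j^{\rm in}$ to $F_{js}$ for all $s\in S_{j,l}$, and the same amount $P_j^{\rm out}$ for all $s\notin S_{j,l}$. The next lemma compares these amounts on the boundary of the region.

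**Lemma 4.** *Under Assumption 1, the following holds for all large $p$. If $x\in\mathcal K_l$ and the constraint of node $v$ in (7) is tight, then $v$ has a child $j$ with*

$$y_{j,l}\le\alpha\qquad\text{and}\qquad P_j^{\rm out}-P_j^{\rm in}\ge\tfrac12(1-\theta)\,w_{T-1}Z^p.$$

Since $Z>\beta W$ by a constant factor, this difference dominates the contribution of all other edges. This leads to the central statement, in which we allow prices to depend on the flow.

**Proposition 1.** *Under Assumption 1, the following holds for all large $p$. Let $\pi:\mathcal X\to\mathbb R^{NR}$ be any continuous map each of whose coordinates varies by at most $(\beta W)^p$ on $\mathcal X$. Then some $x\in\mathcal X$ satisfies (1) with the prices $\pi(x)$ and has $\max_ez_e\ge\beta W$.*

## 5 Limits of incentive mechanisms

### 5.1 Unit prices

Applying Proposition 1 to constant prices and the labeling of Lemma 1 gives the main result.

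**Theorem 1.** *Fix $0<c<1/2$. For all sufficiently large $p$, there is an instance with monomial costs of degree $p$ and strictly convex total cost in which every unit price vector has an equilibrium of cost at least $(c\sqrt p)^pf^*$. Consequently,*

$$\lim_{p\to\infty}\frac{\rho(p)^{1/p}}{\sqrt p}=\frac12 .$$

*The instance has $\exp(O(\log^2p))$ suppliers, $O(p^{5/4})$ routes per supplier and $\exp(O(p^{3/4}\log p))$ edges.*

With two routes per supplier, the administrator can do better by giving up on splitting altogether. The same construction, with a single label, shows that this policy has the best possible exponential order.

**Theorem 2.** *Fix $0<c<2$. For all sufficiently large $p$, there is an instance with two routes per supplier, monomial costs of degree $p$ and strictly convex total cost in which every unit price vector has an equilibrium of cost at least $c^pf^*$. Its numbers of suppliers and edges are polynomial in $p$. Moreover, $\rho_2(p)\le2^{p+1}$ for every $p$, so*

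$$\lim_{p\to\infty}\rho_2(p)^{1/p}=2 .$$

### 5.2 Payments that react to the flow

Unrestricted payments can remove all inefficiency. If supplier $i$ receives the Groves-type payment $h_i-\sum_{j\ne i}f_j(x)$ at the realized flow, where $h_i$ is a constant, then its net cost is $f(x)-h_i$ and every equilibrium is optimal. On our instances, however, any smooth repair that preserves individual convexity must react very strongly.

**Corollary 1.** *Take the instance constructed for Theorem 1 or Theorem 2, and let $\Gamma_0$ be $(c\sqrt p)^p$ or $c^p$, respectively. Suppose that each supplier receives a continuously differentiable payment $\Pi_i(x)$ such that $f_i-\Pi_i$ is convex in $x_i$ on $\mathcal X$. If*

$$d_i\left|\frac{\partial\Pi_i}{\partial x_{is}}(x)-\frac{\partial\Pi_i}{\partial x_{is}}(x')\right|\le\Gamma_0f^*\qquad\text{for all }i,s\text{ and }x,x'\in\mathcal X,$$

*then some equilibrium costs at least $\Gamma_0f^*$.*

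Thus, to exclude all equilibria of cost $\Gamma_0f^*$ or more, the range of some marginal payment, multiplied by that supplier's demand, must exceed $\Gamma_0f^*$.

## 6 A small example

The preceding results require large degrees. The following example shows that unit prices already fall short at degree four. We claim no novelty for the multiplicity of equilibria at this degree. The point is that the gap is uniform over all prices.

**Example 1.** *There are six suppliers, each with demand $2$. For each $i$ there are two shared edges $e_{i,1},e_{i,2}$ of cost $q^p$. Supplier $i$ has two home routes and five away routes. Home route $h\in\{1,2\}$ consists of $e_{i,h}$ and an edge of constant cost $\gamma$. Away route $j\ne i$ consists of $e_{j,1}$, $e_{j,2}$ and an edge of cost $q^p$. Each edge other than the shared ones belongs to a single route.*

**Proposition 2.** *For every integer $p\ge4$, there is $\gamma>0$ such that the instance $I$ of Example 1 has strictly convex total cost and $\rho(I)>1$.*

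## 7 Conclusion

This paper examines whether the monotonicity assumption behind shadow pricing can be removed by choosing other unit prices. For splittable flows on prescribed routes it cannot, from degree four onward. As the degree grows, the best personalized prices have the same worst case as no prices, up to a factor $e^{o(p)}$. With two routes per supplier, they have the same worst case as forcing everyone onto one route, again up to such a factor. The obstruction does not involve misreporting or computational limits, since the administrator is fully informed and unrestricted.

Several questions remain. First, the main bounds are asymptotic and take effect only at very large degrees, so the value of $\rho(4)$ is still to be determined. Second, we do not know the exponential order for a fixed number $R\ge3$ of routes. Finally, our instances rely on prescribed route lists, and networks in which every origin-destination path is available may admit better prices.

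# Supplementary Material

## A Proofs of Lemmas, Propositions, and the Main Theorems

Asymptotic notation refers to $p\to\infty$. Its constants may depend on the fixed parameters, but never on the prices.

### A1 Proof of Lemma 1

Take $RN+2$ labels, and choose all sets $S_{i,l}$ independently and uniformly among the $m$-element subsets of $[R]$. Since $T=O(\log p)$, both $N$ and $|\Lambda|$ are $\exp(O(\log^2p))$.

For (L1), fix sets $L_i$ with $|L_i|>k$. The set $S_{i,l}$ misses $L_i$ with probability at most

$$(1-k/R)^m\le e^{-km/R}\le\exp(-p^{1/10}/2).$$

For large $p$, a given label therefore fails for some supplier with probability at most $1/2$. Labels are independent, and there are at most $2^{RN}$ families $(L_i)$. Hence (L1) fails with probability at most $2^{RN}2^{-RN-2}=1/4$.

For (L2), fix a non-leaf node and two distinct labels. For each child, the two sets intersect with probability at most $m^2/R=O(p^{-1/20})$, which is at most $\omega/2$ for large $p$. These events are independent across children. By Hoeffding's inequality, more than $\omega b$ of them occur with probability at most $\exp(-\omega^2b/2)$. Thus (L2) fails with probability at most $N|\Lambda|^2\exp(-\omega^2p^2/2)=o(1)$.

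Both properties hold simultaneously with positive probability. ∎

### A2 Proof of Lemma 2

There are at most $NR^k$ guard edges and at most $N|\Lambda|$ other edges. Condition 3 of Assumption 1, together with (3) and $T=O(\log p)$, gives

$$|\mathcal E|=e^{o(p)},\qquad |\ln a_e|,\ |\ln\kappa_e|,\ |\ln d_i|=O(\log^2p), \tag{A1}$$

uniformly in $e$ and $i$. The total cost is $f(x)=\sum_ea_e\kappa_ez_e^{p+1}$.

The guard edges of supplier $i$ record $\sum_{s\in J}x_{is}$ for every $k$-element set $J$. Since $1\le k<R$, exchanging one element of $J$ determines each difference $x_{is}-x_{is'}$, and any one of the sums then determines $x_i$. So the linear map $x\mapsto(z_e)$ is injective, and $f$ is strictly convex on nonnegative flows.

If every supplier splits its demand evenly, each guard edge has utilization $\beta Wk/R$. By (5) and (6), each other edge has utilization at most $1+Wm/R$. Since $1\le z_0\le1+p$, (A1) yields $f^*\le e^{o(p)}z_0^p$, that is,

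$$\Gamma f^*\le\eta^pe^{o(p)}(\beta W)^p.$$

By (A1), both $d_i(\beta W)^p$ and the cost of any flow with $\max_ez_e\ge\beta W$ are at least $e^{-o(p)}(\beta W)^p$. As $\eta<1$ is fixed, both statements follow for large $p$. ∎

### A3 Proof of Lemma 3

Guard edges always have utilization at most $\beta W$. Let $l'\ne l$, and let $v$ be a non-leaf node. By (5) and (7), $W\bar y_{v,l}\ge Z-1$.

For a child $j$ of $v$, the sum $y_{j,l}+y_{j,l'}$ is at most $1$ if $S_{j,l}$ and $S_{j,l'}$ are disjoint, and at most $2$ otherwise. Property (L2) therefore gives $\bar y_{v,l}+\bar y_{v,l'}\le1+\omega$. By condition 1 of Assumption 1,

$$1+W\bar y_{v,l'}\le2+W(1-\alpha+\omega)\le\beta W.$$

If $v\ne0$, the left side bounds the utilization of the relay edge of $v$ with label $l'$. If $v=0$, it bounds that of every return edge with label $l'$. ∎

### A4 Proof of Lemma 4

Tightness implies $W\bar y_{v,l}\le Z$, so some child $j$ of $v$ has $y_{j,l}\le\alpha$. Put

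$$H=Z^{p-1}(Z+pW/b).$$

By (3), $Z^p\le H\le(1+p/4)Z^p\le pZ^p$.

Suppose first that $v$ is a supplier at depth $t$. Its relay edge of label $l$ has utilization exactly $Z$, and $q_{je}/\kappa_e\le W/b$ on that edge. It is the only edge of label $l$ on the routes of $j$ inside $S_{j,l}$. Hence (4) gives

$$P_j^{\rm in}\le w_tH. \tag{A2}$$

We now distinguish three positions of $v$.

**(i) $v$ has depth $T-1$.** Then $j$ is a leaf. By (6) and (7), the return edge of its block with label $l$ has utilization at least $Z$. Therefore $P_j^{\rm out}\ge2p\,w_{T-1}Z^p$, and (A2) gives

$$P_j^{\rm out}-P_j^{\rm in}\ge p\,w_{T-1}Z^p.$$

**(ii) $v$ has depth $t$ with $1\le t\le T-2$.** The relay edge of $j$ with label $l$ has utilization at least $Z$. On that edge, $q_{je}/\kappa_e=1-y_{j,l}\ge1-\alpha$. By (4) and condition 2 of Assumption 1,

$$P_j^{\rm out}\ge w_t\,\frac{\theta(1-\alpha)}W\,pZ^{p-1}\ \ge\ \frac{w_t}\theta\,W\Big(\frac\alpha p+\frac1b\Big)pZ^{p-1}=\frac{w_tH}\theta .$$

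With (A2), this gives

$$P_j^{\rm out}-P_j^{\rm in}\ge(1/\theta-1)w_tH\ge(1-\theta)w_{T-1}Z^p.$$

**(iii) $v$ is the root.** Since $T\ge2$, supplier $j$ has a relay edge of label $l$, and $P_j^{\rm out}\ge w_1Z^p$. By tightness and (6), every return edge of label $l$ has utilization at most $Z+1/p$. Moreover, $(Z+1/p)^p\le e^{1/Z}Z^p\le2Z^p$. Summing (4) over at most $3pW^T$ such edges and using (3), we obtain

$$P_j^{\rm in}\le3pW^T\cdot2p\,w_{T-1}\cdot(p+1)\cdot2Z^p=12p^2(p+1)W\theta^{T-1}Z^p\le24p^{-2}Z^p.$$

Since $w_1=\theta/W\ge1/(2p)$, the last expression is at most $w_1Z^p/2$ for large $p$. Hence

$$P_j^{\rm out}-P_j^{\rm in}\ge w_1Z^p/2\ge w_{T-1}Z^p/2.$$

Each of the three bounds implies the claim. ∎

### A5 Proof of Proposition 1

Define

$$\Theta=(p+1)(\beta W)^p\sum\nolimits_ea_e .$$

By (4), any collection of edges with utilizations at most $\beta W$ contributes between $0$ and $\Theta$ to a marginal cost. Since $Z/(\beta W)=\alpha/\beta>1$ is constant, (A1) shows that for large $p$,

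$$\tfrac12(1-\theta)w_{T-1}Z^p>4\Theta. \tag{A3}$$

Let $\pi^0_{is}=\max_{x\in\mathcal X}\pi_{is}(x)$ and $G_{is}(x)=F_{is}(x)-\pi_{is}(x)$. Guard edges have $a_e=1$, so $(\beta W)^p\le\Theta$. Consequently,

$$F_{is}(x)-\pi^0_{is}\le G_{is}(x)\le F_{is}(x)-\pi^0_{is}+\Theta. \tag{A4}$$

Call a route $s$ *attractive* to supplier $i$ if $\pi^0_{is}\ge\max_{s'}\pi^0_{is'}-2\Theta$. Let $L_i$ be the set of these routes.

**Case 1: $|L_i|\le k$ for some $i$.** By the existence theorem, there is $x\in\mathcal X$ satisfying (1) with the prices $\pi(x)$. If some utilization exceeds $\beta W$, we are done. Otherwise (A4) gives

$$-\pi^0_{is}\le G_{is}(x)\le-\pi^0_{is}+2\Theta\qquad\text{for every }s.$$

Every unattractive route then has strictly larger net marginal cost than a route maximizing $\pi^0_{is}$, so it is unused. Choose a $k$-element set $J\supseteq L_i$. All of $i$'s flow lies in $J$, and the corresponding guard edge has utilization $\beta W$.

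**Case 2: $|L_i|>k$ for all $i$.** By (L1), there are a label $l$ and routes $s_i\in S_{i,l}\cap L_i$ for all $i$. The existence theorem, applied on $\mathcal K_l$, gives $x\in\mathcal K_l$ with

$$G(x)^{\rm T}(x'-x)\ge0\qquad\text{for all }x'\in\mathcal K_l. \tag{A5}$$

We claim that every inequality added in (7) is strict at $x$. Otherwise, let $v$ be a deepest node whose constraint is tight, and let $j$ be the child given by Lemma 4. Since $y_{j,l}\le\alpha<1$, supplier $j$ uses some route $s\notin S_{j,l}$.

Move a small amount of $j$'s flow from $s$ to $s_j$. This increases $y_{j,l}$ and leaves every other $y_{i,l}$ unchanged. The left side of the constraint of $v$ increases. The only other constraint affected is that of $j$, which is absent if $j$ is a leaf and is strict otherwise, by the choice of $v$. A sufficiently small move therefore stays in $\mathcal K_l$, and (A5) gives $G_{js}(x)\le G_{js_j}(x)$.

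By Lemma 3, (A4) and the attractiveness of $s_j$,

$$P_j^{\rm out}-\pi^0_{js}\ \le\ G_{js}(x)\ \le\ G_{js_j}(x)\ \le\ P_j^{\rm in}+2\Theta-\pi^0_{js_j}\ \le\ P_j^{\rm in}+4\Theta-\pi^0_{js}.$$

Thus $P_j^{\rm out}-P_j^{\rm in}\le4\Theta$, contradicting Lemma 4 and (A3). This proves the claim.

For any $x'\in\mathcal X$, the point $x+\tau(x'-x)$ now lies in $\mathcal K_l$ for small $\tau>0$. Substituting it into (A5) shows that $x$ satisfies (1) on all of $\mathcal X$. Its relay edges of label $l$ have utilization at least $Z>\beta W$. ∎

### A6 Proof of Theorem 1

Choose $\varepsilon\in(0,1/4)$ and $\eta\in(0,1)$ with $\eta(1/2-2\varepsilon)>c$. Set

$$\alpha=\tfrac12+\varepsilon,\quad\beta=\tfrac12,\quad\theta=1-\varepsilon,\quad\omega=\varepsilon/2,\quad W=(1-4\varepsilon)\sqrt p,$$

and take $b,k,R,m$ and the labeling from Lemma 1.

Condition 1 of Assumption 1 holds once $2/W\le\varepsilon/2$. The left side of condition 2 tends to $(1-4\varepsilon)^2\alpha$, while

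$$\frac{\theta^2(1-\alpha)}\alpha=(1-\varepsilon)^2\,\frac{1-2\varepsilon}{1+2\varepsilon}\ge(1-\varepsilon)^2(1-2\varepsilon)^2>(1-4\varepsilon)^2.$$

So condition 2 holds for large $p$. Finally, $\ln|\Lambda|=O(\log^2p)$ and $k\ln R=O(p^{3/4}\log p)$, which gives condition 3. The stated sizes follow from $N\le2b^T$, the definition of $R$ and the edge count in Section A2.

We have $\beta Wk/R\le1/2$ and $Wm/R\le m/k\to0$, so $z_0\to1$. Therefore $\Gamma\ge(c\sqrt p)^p$ for large $p$. For every constant price vector, Proposition 1 and Lemma 2 give an equilibrium of cost at least $\Gamma f^*$. Letting $c$ tend to $1/2$ and using (2) gives the limit. ∎

### A7 Proof of Theorem 2

Choose $\varepsilon\in(0,1/5]$ and $\eta\in(0,1)$ with $2\eta(1-2\varepsilon)/(1+2\varepsilon)>c$. Let $R=2$ and $k=m=1$, and use a single label $l$ with $S_{i,l}=\{1\}$ for all $i$. This is a labeling with $\omega=0$. Set

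$$\alpha=1-\varepsilon,\quad\beta=1-2\varepsilon,\quad\theta=\tfrac12,\quad W=1/\varepsilon,\quad b=\lceil8/\varepsilon^3\rceil .$$

Condition 1 of Assumption 1 reads $3\varepsilon\le1-2\varepsilon$, which is true. Condition 2 holds for $p\ge8/\varepsilon^3$, because its left side is then at most $\varepsilon/4$. Condition 3 holds because $b$ and $|\Lambda|$ are constants. The instance has $N\le2b^T=p^{O(1)}$ suppliers and at most $3N$ edges.

Here $z_0=1+W/2$, so $\beta W/z_0=2(1-2\varepsilon)/(1+2\varepsilon)$ and $\Gamma\ge c^p$. Proposition 1 and Lemma 2 give the lower bound.

For the upper bound, take any instance with at most two routes per supplier. For each $i$, choose a route $s_i$ with $x^*_{is_i}\ge d_i/2$. Give it a price greater than $\max_{x\in\mathcal X}F_{is_i}(x)$, and give the other route, if any, price zero. In every equilibrium $x$, supplier $i$ then sends all its demand along $s_i$. Hence $x\le2x^*$ componentwise, and $f(x)\le2^{p+1}f^*$. ∎

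### A8 Proof of Corollary 1

In both preceding proofs, $\Gamma_0\le\Gamma$. Put $\pi_{is}(x)=\partial\Pi_i(x)/\partial x_{is}$. By the hypothesis and statement 2 of Lemma 2, each coordinate of this continuous map varies by at most $(\beta W)^p$. Proposition 1 gives a solution of (1) with $\max_ez_e\ge\beta W$. It is an equilibrium because each net cost is convex in the supplier's own decision. By statement 1 of Lemma 2, it costs at least $\Gamma_0f^*$. ∎

### A9 Proof of Proposition 2

Each away flow is the load of an edge of cost $q^p$, and the home flows are then determined by the loads of the shared edges. Hence $f$ is strictly convex on nonnegative flows.

For $t\in[0,1]$, let $x(t)$ place $1-t$ on every home route and $2t/5$ on every away route. Every shared edge then has load $1+t$. The marginal cost of an away route minus that of a home route is $D(t)-\gamma$, where

$$D(t)=(1+t)^{p-1}\Big[1-p+\big(1+\tfrac{9p}5\big)t\Big]+(p+1)\big(\tfrac{2t}5\big)^p.$$

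Since $D'(0)=p(19/5-p)<0$, there is $t_0\in(0,1)$ with $D(t_0)<D(0)$. Set

$$\gamma=(p+1)\big[(1+t_0)^p+(2t_0/5)^p\big].$$

All partial derivatives of $f$ are then equal at $x(t_0)$. So $x^*=x(t_0)$ is the unique optimum, and it uses every route.

Suppose that $\rho(I)=1$. Then there are prices $\pi^n$ whose worst equilibrium cost tends to $f^*$. Choose an equilibrium $x^n$ for each $n$. By compactness and uniqueness of the optimum, $x^n\to x^*$. For large $n$, the flow $x^n$ uses every route, so $F_{is}(x^n)-\pi^n_{is}$ does not depend on $s$. After adding a constant to each supplier's prices, we may assume that

$$\pi^n=F(x^n)\to F(x^*).$$

Let $\hat x^n$ be the equilibrium under $\pi^n$ when the away routes are deleted. In this restricted game the suppliers do not interact, and each solves a strictly convex problem with two identical routes. The two home prices have the same limit, so $\hat x^n\to x(0)$.

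Now view $\hat x^n$ in the full game. The net marginal cost of any away route minus that of any home route of the same supplier tends to $D(0)-D(t_0)>0$. Thus $\hat x^n$ is an equilibrium of the full game for large $n$. Its cost tends to $f(x(0))>f^*$, contradicting the choice of $\pi^n$. ∎
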